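# Understanding Adam's $\ell_\infty$ Margin Bias under Intermediate Learning Rate Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth homogeneous classifiers, Adam has an $\ell_\infty$ margin bias when its learning rate decays quickly, and it can lose this bias when the learning rate stays large. Gronich and Vardi (2026b) asked whether the bias holds for the intermediate schedules without assumptions on the limiting gradient. These schedules include a constant learning rate for two-layer networks. We answer the question in their continuous-time setting. For their full class of locally Lipschitz models the answer is no: a max-pooling unit with four parameters converges to a non-KKT direction under every intermediate schedule. For models that are smooth near the limit direction the answer is yes, under every intermediate schedule except the lower endpoint, which we leave open. Without momentum, the bias holds for all models and all intermediate schedules. The proofs treat an exponential tail as an infinitely degenerate minimum and use the decoupling of the second moment from the squared gradient.

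## 1. Introduction

When many classifiers fit the training data, the optimizer decides which one is learned. For Adam (Kingma and Ba, 2015), the decision depends on the learning rate schedule. Consider a model that is homogeneous of degree $L$, and let

$$\eta(t)=\eta_0(1+t)^\alpha,\qquad \zeta=\alpha+1-1/L .$$

Gronich and Vardi (2026b) identify three regimes. For $\zeta<0$, limit directions of smooth models are KKT points of the $\ell_\infty$ margin problem. For $\zeta>1/2$, the limit depends on the history of training.

In the intermediate regime $0\le\zeta\le1/2$, they prove the $\ell_\infty$ bias provided that the normalized gradient converges to a vector with no zero coordinate. This hypothesis forces all parameters to have the same magnitude in the limit, so it excludes every solution that is not a vertex of the cube. They pose the remaining case as an open problem: **does Adam have an $\ell_\infty$ margin bias in the intermediate regime when nothing is assumed about the gradient?**

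Our starting point is the analysis of Adam on $x^k/k$ by Bai et al. (2026). There the second moment decouples from the squared gradient and decays freely, so the effective learning rate grows exponentially. Normalizing the momentum and the curvature turns this growth into a fixed point.

An exponentially tailed loss corresponds to $k=\infty$, and a similar normalization applies. We then measure how far each coordinate's second moment departs from free decay. For $\zeta>0$ this departure vanishes on average. Its integral still diverges when $\zeta\le1/2$, and this is what selects the $\ell_\infty$ geometry.

Our contributions are as follows.

1. We prove the $\ell_\infty$ bias for $0<\zeta\le1/2$ whenever the model is $C^1$ near the limit direction (Theorem 4.1).
2. We refute it for locally Lipschitz models on the whole range $0\le\zeta\le1/2$, from an open set of initializations (Theorem 5.1).
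3. We prove it for RMSProp on that whole range, without smoothness (Theorem 5.2). The failure in Theorem 5.1 is therefore caused by momentum.

## 2. Related Works

**Margin Bias of Gradient Methods.** Gradient descent has an $\ell_2$ margin bias on linear and homogeneous models (Soudry et al., 2018; Lyu and Li, 2020). So does Adam once a positive stability constant dominates its denominator (Wang et al., 2021).

**Margin Bias of Adam.** Without that constant, Zhang et al. (2024) prove an $\ell_\infty$ bias for linear models, and Gronich and Vardi (2026a) for smooth homogeneous models. Both use decaying schedules. Baek et al. (2026) show that per-sample updates can destroy the bias. Our counterexample borrows their device of gradient coordinates with equal squares, but it is full-batch.

**Second-Moment Decoupling.** The decoupling mechanism and the normalization come from Bai et al. (2026). Gronich and Vardi (2026b) use the same mechanism for $\zeta>1/2$. They also prove the loss rate in Theorem 4.1(i) for polynomial schedules; we include a proof to cover our wider hypotheses.

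Three further tools have earlier sources. Xie and Li (2024) bound average updates by telescoping $\log v$. The inequality $\|g\|_1^2\le(\sum_j\sqrt{v_j})(\sum_j g_j^2/\sqrt{v_j})$ is standard for adaptive methods (see Vaswani et al., 2026). Reaching an $\ell_\infty$ solution by reweighting $\ell_2$ problems goes back to Lawson (1961).

| Work | Schedules | Models | Assumption on the limiting gradient |
|---|---|---|---|
| Gronich and Vardi (2026a) | $\zeta<0$ | $C^1$ | None |
| Gronich and Vardi (2026b) | $0\le\zeta\le1/2$ | Locally Lipschitz | Exists and has full support |
| Theorem 4.1 | $0<\zeta\le1/2$ | $C^1$ near the limit | None |

## 3. Preliminaries and Problem Setup

### 3.1 The Model Problem: Homogeneous Classification

Let $q_i(\theta)=y_if(x_i;\theta)$ for $i=1,\dots,n$, with $\theta\in\mathbb R^d$. Each $q_i$ is locally Lipschitz and positively homogeneous of degree $L\ge1$. Write $\partial$ for the Clarke subdifferential. Then $\partial q_i$ is homogeneous of degree $L-1$, and $\langle z,\theta\rangle=Lq_i(\theta)$ for $z\in\partial q_i(\theta)$ (Lyu and Li, 2020).

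We assume the usual chain rule. Along every absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}q_i=\langle z,\dot\theta\rangle$ for all $z\in\partial q_i(\theta)$.

The loss is $\mathcal L=\sum_i\ell(q_i)$ with $\ell=e^{-\varphi}$. Here $\varphi$ is increasing and $C^1$, and $\varphi'(s)\to1$ as $s\to\infty$. This covers the exponential and logistic losses. After rescaling $f$, it covers all losses of Gronich and Vardi (2026b). Set $U=-\log\mathcal L$ and $b=1-1/L$.

As in their definition of implicit bias, we consider trajectories satisfying

$$\mathcal L(\theta(t))\to0,\qquad \frac{\theta(t)}{\|\theta(t)\|_\infty}\to\bar\theta,\qquad \gamma:=\min_iq_i(\bar\theta)>0. \tag{T}$$

Let $I=\{i:q_i(\bar\theta)=\gamma\}$ and $G(\theta)=\operatorname{conv}\bigcup_{i\in I}\partial q_i(\theta)$. We call $\bar\theta$ a **KKT direction** if some $z\in G(\bar\theta)$ satisfies $\langle z,\bar\theta\rangle=\|z\|_1$. Equivalently, $\bar\theta/\gamma^{1/L}$ is a KKT point of

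$$\min_\theta\tfrac12\|\theta\|_\infty^2\quad\text{subject to}\quad q_i(\theta)\ge1\ \text{ for all } i.$$

### 3.2 Algorithm Specifications

**Adam.** Let $g(t)\in-\partial\mathcal L(\theta(t))$ be a measurable choice of *negative* subgradient. With coordinatewise operations,

$$\dot m=c_1(g-m),\qquad \dot v=c_2(g^2-v),\qquad \dot\theta=\eta(t)\frac{\hat m}{\sqrt{\hat v}}.$$

Here $m(0)=v(0)=0$, $\hat m=m/(1-e^{-c_1t})$ and $\hat v=v/(1-e^{-c_2t})$. The rate $c_i$ plays the role of $-\log\beta_i$. Put

$$r=c_2/2,\qquad a=c_1-r.$$

We assume $a>0$, which is weaker than the condition $c_1\ge c_2$ of Gronich and Vardi.

**RMSProp.** This is the same flow with $\hat m$ and $m$ replaced by $g$.

**Conventions.**

- For $t\ge1$ we absorb the bias corrections into $\eta$. We assume that $\eta$ is positive and $C^1$ with $t\dot\eta/\eta$ bounded.
- We set $\kappa(t)=t^b\eta(t)$. Polynomial schedules have $\kappa\sim\eta_0t^\zeta$.
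- A coordinate with $v_j\equiv0$ never moves, and we set its normalized variables to zero. All other $v_j$ are positive after some time $t_0$, which we enlarge when needed.
- Differential relations hold almost everywhere. Positive constants $c,C$ may depend on the trajectory.

## 4. Adam's Margin Bias on Smooth Models

**State Space Dynamics.** Let $S=\sum_j\sqrt{v_j}$, and define

$$\pi_j=\frac{\sqrt{v_j}}S,\qquad \xi_j=\frac{\kappa m_j}{\sqrt{v_j}},\qquad F_j=\frac{\kappa g_j}{\sqrt{v_j}},\qquad P=\frac{\kappa t^b\mathcal L}S .$$

Thus $\pi$ is a probability vector and $\xi=t^b\dot\theta$ is a normalized velocity. The variable $P$ is the analogue of the effective curvature of Bai et al. (2026). Write

$$H=\pi F=\kappa g/S,\qquad M=\pi\xi=\kappa m/S,\qquad |x|_\pi^2=\sum_j\pi_jx_j^2 .$$

The departures from free decay are $\delta_j=rF_j^2/\kappa^2$ and $\delta=\sum_j\pi_j\delta_j$. Differentiation gives

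$$\frac{d}{dt}\log\sqrt{v_j}=-r+\delta_j,\qquad \frac{d}{dt}\log S=-r+\delta, \tag{1}$$

$$\dot P=(r-\delta+O(1/t))P-\langle H,\xi\rangle, \tag{2}$$

$$\dot\xi_j=c_1F_j-(a+\delta_j+O(1/t))\xi_j,\qquad \dot M=c_1H-(a+\delta+O(1/t))M. \tag{3}$$

For RMSProp, (1) and (2) hold with $\xi=F$. Equation (1) suggests averaging over time with weight $\kappa^{-2}$:

$$[X]_T=\frac1{A(T)}\int_{t_0}^T\frac{X}{\kappa^2}\,dt,\qquad A(T)=\int_{t_0}^T\frac{dt}{\kappa^2}.$$

**Why the $\ell_\infty$ Margin Appears.** The following picture is only motivation. For large $\kappa$ the weights $\pi$ are nearly frozen, and $\xi$ relaxes to a solution of the margin problem in the norm $|\cdot|_\pi$. By (1), weight then moves slowly to the coordinates with the largest $\xi_j^2$. Since $\max_\pi|\xi|_\pi=\|\xi\|_\infty$, this leads to the $\ell_\infty$ problem, provided that the total time $A(\infty)$ available for reweighting is infinite.

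**Theorem 4.1 ($\ell_\infty$ Bias of Adam).** *Suppose that $\kappa\to\infty$, $\kappa=o(t)$ and $A(\infty)=\infty$. Let an Adam trajectory satisfy (T), and let $q_i$ be $C^1$ near $\bar\theta$ for each $i\in I$. Then:*

*(i) **Rate:** $U(t)\sim rt$.*

*(ii) **Momentum balance:** $[\|c_1H-aM\|_2^2]_T\to0$.*

*(iii) **Margin:** $\bar\theta$ is a KKT direction.*

*The hypotheses on $\kappa$ hold for every polynomial schedule with $0<\zeta\le1/2$.*

The proof is in Appendix A.

**Remark 4.2 (Two-Layer Networks).** A constant learning rate with $L=2$ has $\zeta=1/2$. The theorem therefore covers smooth two-homogeneous models at every constant learning rate. It also covers two-layer ReLU networks when no support vector lies on a kink of the limit.

**Remark 4.3 (The Degenerate Fixed Point).** Part (ii) says that $m\approx\frac{c_1}{c_1-r}\,g$ on average. This ratio is the continuous counterpart of $\frac{1-\beta_1}{1-\beta_1\beta_2^{-1/2}}$, the limit as $k\to\infty$ of the fixed point $\omega^*$ of Bai et al. (2026).

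## 5. The Role of Momentum: Failure at Kinks

### 5.1 A Max-Pooling Counterexample

Smoothness is used only to prove part (ii) of Theorem 4.1. At a kink, momentum can carry the trajectory back and forth indefinitely. The gradient then keeps jumping, and $v$ records the jumps.

Consider one filter $\theta=(\theta_0,\theta_1,\theta_2,\theta_3)$ applied to three patches:

$$f(x;\theta)=\chi\Big(\max_{k\le3}\langle x^{(k)},\theta\rangle\Big),\qquad \chi(s)=\operatorname{sgn}(s)|s|^L .$$

This is an increasing $C^1$ function of a convex function, so it admits the chain rule. Take the exponential loss and one sample, with label $-1$ and patches

$$-(2,-1,1,1),\qquad -(2,1,-1,1),\qquad -(2,1,1,-1).$$

Then $q=\chi(\psi)$, where

$$\psi(\theta)=2\theta_0+\theta_1+\theta_2+\theta_3-2\max(\theta_1,\theta_2,\theta_3).$$

**Theorem 5.1 (Failure for Locally Lipschitz Models).** *Let $L\ge1$, $c_1>c_2/2$, $\eta_0>0$ and $-1<\alpha<1/L$. Start from any point with $\psi>1$ and with $\theta_1,\theta_2,\theta_3$ distinct. Adam has a unique global trajectory, and it satisfies (T) with*

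$$\bar\theta=\left(1,\tfrac13,\tfrac13,\tfrac13\right).$$

*This is not a KKT direction.*

The proof is in Appendix B. The range of $\alpha$ contains the entire intermediate regime. The limit has $\psi=7/3$, while $(1,1,1,1)$ has the same $\ell_\infty$ norm and $\psi=3$.

### 5.2 Removing Momentum Restores the Bias

**Theorem 5.2 ($\ell_\infty$ Bias of RMSProp).** *Take any model of Section 3.1 and any polynomial schedule with $0\le\zeta\le1/2$. If an RMSProp trajectory satisfies (T), then $\bar\theta$ is a KKT direction.*

The proof is in Appendix C.

## 6. Phase Diagram of the Margin Bias

The table records whether every trajectory satisfying (T) has a KKT limit, for $c_1\ge c_2$, integer $L$ and $\alpha>-1$. Entries marked GV are due to Gronich and Vardi (2026a,b).

| | $\zeta<0$ | $\zeta=0$ | $0<\zeta\le1/2$ | $\zeta>1/2$ |
|---|---|---|---|---|
| Adam, $C^1$ models | Yes (GV) | Open | **Yes** (Thm. 4.1) | No (GV) |
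| Adam, locally Lipschitz models | **No** (Thm. 5.1) | **No** (Thm. 5.1) | **No** (Thm. 5.1) | No (GV) |
| RMSProp, locally Lipschitz models | Not treated | **Yes** (Thm. 5.2) | **Yes** (Thm. 5.2) | Not treated |

## 7. Discussion and Conclusion

**Limitations.** We do not decide the case of smooth models with momentum at exactly $\zeta=0$, which includes linear models at a constant learning rate. There $\kappa$ is bounded, so the weights and the velocity evolve on the same time scale. Theorem 4.1 does allow $\kappa$ to diverge as slowly as $\log\log t$. All our results concern the continuous-time flow with zero stability constant, which is the setting of the open problem. The positive results assume directional convergence, as that problem does.

**Conclusion.** The gradient hypothesis in the intermediate-regime theorem of Gronich and Vardi cannot simply be deleted. For $\zeta>0$ it can be replaced by smoothness at the limit, and without momentum it is unnecessary. In the decoupled regime, the $\ell_\infty$ geometry comes from the slowly accumulating departure of the second moments from free decay.

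## Appendix A. Proof of Theorem 4.1

### A.1 The Loss Rate

For Adam, let $u=m/\sqrt v$. Applying Cauchy–Schwarz to the integral defining $m$ gives

$$|u_j|\le c_1/\sqrt{2ac_2}. \tag{4}$$

Under (T) we have $\|\theta\|\to\infty$, and $g=\sum_i\ell(q_i)\varphi'(q_i)z_i$ with $z_i\in\partial q_i(\theta)$. The weights $\ell(q_i)/\mathcal L$ tend to zero for $i\notin I$. Homogeneity and upper semicontinuity of $\partial q_i$ give

$$U\sim\gamma\|\theta\|_\infty^L,\qquad \operatorname{dist}\Big(\frac{g}{\mathcal L\|\theta\|_\infty^{L-1}},\,G(\bar\theta)\Big)\to0. \tag{5}$$

Every $z\in G(\bar\theta)$ has $\langle z,\bar\theta\rangle=L\gamma$. Hence, for a fixed vector $z_0$ and all large $t$,

$$\|g\|\le C\mathcal LU^b,\qquad \langle g,z_0\rangle\ge\mathcal LU^b. \tag{6}$$

**Lemma A.1.** *Assume only that $\mathcal L\to0$ and that (6) holds. If $\kappa\to\infty$, then $\liminf U/t\ge r$ for both Adam and RMSProp. For RMSProp, $\inf_{t\ge1}\kappa>0$ implies $\liminf U/t>0$.*

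*Proof.* For Adam, let $K=\frac{\eta}{2c_1}\sum_jm_j^2/\sqrt{v_j}$ and $E=\mathcal L+K$. By (1) and $c_1>r$, for large $t$,

$$\dot E\le-(2c_1-r-o(1))K\le-c_1K .$$

Thus $K$ is integrable and $E$ decreases to zero. For RMSProp take $E=\mathcal L$. In both cases put $W=-\log E\le U$.

Fix $0<\lambda<r$. It suffices to show that $W^{1/L}-(\lambda t)^{1/L}$ is bounded below. Otherwise there are arbitrarily large $t$ at which this function is negative and minimal over $[t_0,t]$. For such $t$, convexity of $x\mapsto x^L$ gives

$$W(t)-W(s)\le\lambda(t-s)\quad(t_0\le s\le t),\qquad W(t)-W(t-1)\le2\lambda^{1/L}\Big(\frac{W(t)}{t}\Big)^b. \tag{7}$$

Set $N=E(t)W(t)^b\ge e^{-\lambda t}$. The function $x(\log\frac1x)^b$ increases near zero, so (6) and (7) give $\|g(s)\|\le CNe^{\lambda(t-s)}$. Since $\lambda<r$, integrating the equation for $v$ and using (7) again yields

$$S\le CN\ \text{ on }[t-1,t],\qquad E(t-1)-E(t)\le C\lambda^{1/L}t^{-b}N. \tag{8}$$

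These constants are uniform for $\lambda\le r/2$.

For RMSProp, $-\dot E\ge\eta\|g\|_1^2/S\ge c\kappa(t)t^{-b}N$ on $[t-1,t]$. Then (8) gives $\kappa(t)\le C\lambda^{1/L}$. This is impossible if $\kappa\to\infty$, or if $\inf\kappa>0$ and $\lambda$ is small.

For Adam, $\|m\|_1^2\le2c_1SK/\eta$, so (8) gives

$$\int_{t-1}^t\|m\|_1^2\le CN^2/\kappa(t)=o(N^2).$$

Fix $h>0$ with $c_1(1-2h)>\lambda$. Choose $s_1\in[t-1,t-1+h]$ and $s_2\in[t-h,t]$ at which $\|m\|=o(N)$. Integrate $g=m+\dot m/c_1$ against $z_0$ over $[s_1,s_2]$. By (6) and $U\ge W(t)-\lambda$, we obtain $\int_{s_1}^{s_2}\mathcal L=o(E(t))$. Since $\dot W\ge c_1(1-\mathcal L/E)$, it follows that

$$W(t)-W(t-1)\ge c_1(1-2h)-o(1),$$

contradicting (7). ∎

**Lemma A.2.** *If (T) holds, $\kappa\to\infty$ and $\kappa=o(t)$, then $U\sim rt$ for both Adam and RMSProp.*

*Proof.* Only the upper bound remains. Fix $\lambda>r$, and suppose that $U(t')\ge\lambda t'$ for all $t'\in[s,t]$. Since $\sqrt{v_j(t')}\ge ce^{-rt'}$, (6) gives $|g_j|/\sqrt{v_j}\le Ce^{-(\lambda-r)t'/2}$ on this interval. For Adam we also have (4) and $\frac d{dt}|u_j|\le c_1|g_j|/\sqrt{v_j}-a|u_j|$. For either method, therefore,

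$$\|\theta(t)-\theta(s)\|\le C(1+\eta(s))=o(s^{1/L}).$$

Because $\theta$ is unbounded, $U\ge\lambda t$ cannot hold on a half-line. So if $U(t)>\lambda t$ at a large time $t$, we may take $s$ to be the last earlier time with $U(s)=\lambda s$, and $s\to\infty$ with $t$. By (5), $U(t)=(1+o(1))U(s)\le(1+o(1))\lambda t$. ∎

This proves part (i). It follows that $\theta/t^{1/L}\to\theta^\star:=(r/\gamma)^{1/L}\bar\theta$. Put $\bar\xi=\theta^\star/L$ and $G=G(\theta^\star)$. Then

$$\operatorname{dist}(H/P,G)\to0,\qquad \langle z,\bar\xi\rangle=r\ \ (z\in G),\qquad \int_{t_0}^t\xi=t\bar\xi+o(t). \tag{9}$$

The last identity comes from integrating $\xi=t^b\dot\theta$ by parts.

### A.2 Averaged Inequalities

We use three properties of the average. They follow from $A(\infty)=\infty$ and $\dot\kappa/\kappa=O(1/t)$.

- **(a)** If $[|X|]_T$ is bounded and $h(t)\to0$, then $[hX]_T\to0$.
- **(b)** If $\int_{t_0}^tX=o(t)$, then $[X]_T\to0$. To see this, integrate by parts and use $T\kappa(T)^{-2}\le CA(T)$.
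- **(c)** For $X\ge0$ and fixed $\tau$, replacing $X(t)$ by $\frac1\tau\int_t^{t+\tau}X$ does not change $\limsup[X]_T$. This follows from Fubini's theorem.

By (9), (b) and Jensen's inequality,

$$\liminf[\xi_j^2]_T\ge\bar\xi_j^2. \tag{10}$$

**Lemma A.3.** *The quantities $P$, $|\xi|_\pi$, $H$, $M$ and $[|F|_\pi^2]_T$ are bounded for large times. For every $j$,*

$$\frac{a^2}{c_1^2}[\xi_j^2]_T\le[F_j^2]_T+o(1)\le[|F|_\pi^2]_T+o(1). \tag{11}$$

*For every $w$ with $\min_{z\in G}\langle z,w\rangle>r$,*

$$\limsup[|\xi|_\pi^2]_T\le\|w\|_\infty^2. \tag{12}$$

*Proof.* For a fixed vector $w$, define

$$\Psi_w=c_1P+\tfrac12|\xi|_\pi^2-\langle M,w\rangle .$$

Differentiate using (2), (3) and $|\xi|_\pi^2=\langle M,\xi\rangle$. The terms $\langle H,\xi\rangle$ cancel. Dropping the nonpositive terms $-\frac12\delta_j\pi_j\xi_j^2$ leaves

$$\dot\Psi_w\le-\delta\Psi_w+c_1\big(rP-\langle H,w\rangle\big)-a|\xi|_\pi^2+a\langle M,w\rangle+O(1/t)\big(1+P+|\xi|_\pi^2\big). \tag{13}$$

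Take $w=2\bar\xi$. Then $\langle H,w\rangle=(2r+o(1))P$ by (9), and $|\langle M,w\rangle|\le|\xi|_\pi\|w\|_\infty$. So $\dot\Psi_w<0$ whenever $t$ and $\Psi_w$ are large. Hence $P$ and $|\xi|_\pi$ are bounded, and so are $H$ and $M$.

Since $\sum_jv_j\ge S^2/d$, boundedness of $H$ gives $\frac d{dt}\log\sum_jv_j\le-2r+C\kappa^{-2}$. Together with (1), this yields

$$rA(T)\,[|F|_\pi^2]_T=\log S(T)+rT+O(1)\le CA(T)+O(1). \tag{14}$$

The same identity holds with $F_j^2$ and $\sqrt{v_j}$ in place of $|F|_\pi^2$ and $S$. As $\sqrt{v_j}\le S$, the second inequality of (11) follows. The first follows by integrating

$$\tfrac12\tfrac d{dt}u_j^2\le\frac{c_1\xi_jF_j-a\xi_j^2}{\kappa^2}\le\frac{c_1^2F_j^2-a^2\xi_j^2}{2a\kappa^2}.$$

Finally, let $w$ be as in (12), so that $\langle H,w\rangle\ge rP$ eventually. The function $\Psi_w$ is bounded, so $[\dot\Psi_w]_T\to0$ by (b). Also $[\delta]_T\to0$ by (a) and (14). Averaging (13) gives $[|\xi|_\pi^2]_T\le[\langle M,w\rangle]_T+o(1)$. Now use $\langle M,w\rangle\le\frac12|\xi|_\pi^2+\frac12\|w\|_\infty^2$. ∎

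### A.3 Momentum Balance

We prove part (ii). Let $D=c_1H-aM$, which is bounded. For $i\in I$, put

$$p_i=\kappa t^b\ell(q_i)/S,\qquad z_i(t)=t^{-b}\varphi'(q_i)\nabla q_i(\theta).$$

Smoothness gives $z_i(t)\to\bar z_i:=\nabla q_i(\theta^\star)$. Moreover,

$$H=\sum_{i\in I}p_iz_i+o(1),\qquad \dot p_i=p_i\big(r-\langle z_i,\xi\rangle-\delta+O(1/t)\big).$$

Fix $\Lambda\ge1$ and $\tau\ge\max(1,4/a^2)$. In this subsection, $C$ is independent of both.

**Step 1: Typical windows.** Call $t$ *good* if

$$\int_t^{t+\tau}\big(\|F\|_2^2+\|\xi\|_2^2\big)\le\Lambda\tau .$$

By Lemma A.3, property (c) and Markov's inequality, the other times have upper average density at most $C/\Lambda$.

Take any sequence of good times tending to infinity, and translate their windows to $[0,\tau]$. On these windows $\int\delta_j\to0$. By (1), $\pi$ converges along a subsequence to a constant probability vector.

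Each window contains a point where $\|\xi\|_2^2\le\Lambda$. By (3) and Grönwall's inequality, the functions $\xi$ are uniformly bounded. Up to uniformly vanishing errors, they are also equicontinuous, and so are the $p_i$. A further subsequence therefore converges uniformly to a solution of

$$\dot p_i=p_i\big(r-\langle\bar z_i,\xi\rangle\big),\qquad H=\sum_{i\in I}p_i\bar z_i,\qquad M=\pi\xi,\qquad \dot M=D. \tag{15}$$

This solution has $P=\sum_{i\in I}p_i\le C$, $|\xi|_\pi\le C$ and $\int_0^\tau\|\xi\|_2^2\le\Lambda\tau$. Steps 2 and 3 concern this limit.

**Step 2: The velocity is close to its forward average.** Put $\sigma=\sqrt\tau$ and define

$$y(s)=e^{-(\tau-s)/\sigma}\bar\xi+\frac1\sigma\int_s^\tau e^{-(s'-s)/\sigma}\xi(s')\,ds',\qquad \Delta=\xi-y .$$

Then $\dot y=-\Delta/\sigma$, and $|y|_\pi,|\Delta|_\pi\le C$.

Each $p_i$ is either identically zero or everywhere positive. In the second case, (9), (15) and integration by parts give

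$$r-\langle\bar z_i,y(s)\rangle=\frac1\sigma\int_s^\tau e^{-(s'-s)/\sigma}\,d\log p_i(s')\le\frac1\sigma\log\frac C{p_i(s)} .$$

Multiplying by $p_i$ and summing gives $rP\le\langle H,y\rangle+C/\sigma$. Hence $\dot P\le C/\sigma-\langle H,\Delta\rangle$.

Substitute $c_1H=\dot M+aM$, noting that coordinates with $\pi_j=0$ contribute nothing. We obtain

$$\frac d{ds}\Big(c_1P+\tfrac12|\Delta|_\pi^2-\tfrac{a\sigma}2|y|_\pi^2\Big)\le\frac C\sigma-\Big(a-\frac1\sigma\Big)|\Delta|_\pi^2 .$$

Integrating, $\int_0^\tau|\Delta|_\pi^2\le C(\sigma+\tau/\sigma)\le C\sqrt\tau$.

**Step 3: The acceleration is small.** By (15), $\|D\|_2\le C$ and $\|\dot D\|_2\le C(1+\|\xi\|_2)$. Also $D=\frac d{ds}(\pi\Delta)-\pi\Delta/\sigma$ and $\|\pi\Delta\|_2\le|\Delta|_\pi$. Integration by parts and Cauchy–Schwarz give

$$\int_0^\tau\|D\|_2^2=\langle\pi\Delta,D\rangle\Big|_0^\tau-\int_0^\tau\langle\pi\Delta,\dot D+D/\sigma\rangle\le C\sqrt\Lambda\,\tau^{3/4}.$$

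**Step 4: Return to the trajectory.** The last bound holds for every subsequential limit of good windows. By (c) and boundedness of $D$,

$$\limsup[\|D\|_2^2]_T\le C/\Lambda+C\sqrt\Lambda\,\tau^{-1/4}.$$

Letting $\tau\to\infty$ and then $\Lambda\to\infty$ proves (ii).

### A.4 The KKT Condition

We have the identity

$$c_1^2|F|_\pi^2-a^2|\xi|_\pi^2=\langle D,c_1F+a\xi\rangle .$$

Its average tends to zero by part (ii), Lemma A.3 and Cauchy–Schwarz. Combining this with (10), (11) and (12) gives

$$\|\bar\xi\|_\infty\le\|w\|_\infty\quad\text{whenever}\quad\min_{z\in G}\langle z,w\rangle>r. \tag{16}$$

Let $\Gamma=\min_{z\in G}\|z\|_1$, which is positive by (9). The minimax theorem provides $w_0$ with $\|w_0\|_\infty\le1$ and $\min_{z\in G}\langle z,w_0\rangle=\Gamma$. Apply (16) to $sw_0$ and let $s\downarrow r/\Gamma$. This gives $\Gamma\|\bar\xi\|_\infty\le r$.

A minimizer $z\in G$ therefore satisfies $\|z\|_1\|\bar\xi\|_\infty\le r=\langle z,\bar\xi\rangle$. Equality holds by Hölder's inequality, which proves (iii). ∎

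## Appendix B. Proof of Theorem 5.1

**Step 1: Dynamics away from ties.** Suppose that $\theta_k$ is the unique largest of $\theta_1,\theta_2,\theta_3$. Then

$$g=\nu\,(2,\ \mathbf 1-2e_k),\qquad \nu=L\psi^{L-1}e^{-\psi^L}.$$

Define $\mu$ and $V$ by $\dot\mu=c_1(\nu-\mu)$ and $\dot V=c_2(\nu^2-V)$, starting from zero. As long as ties have occupied a null set of times,

$$v=(4V,V,V,V),\qquad m_0=2\mu,\qquad m_1+m_2+m_3=\mu,\qquad |m_k|\le\mu\ \ (k\ge1).$$

With $\beta=\eta/\sqrt V$, it follows that

$$\dot\theta_0=\beta\mu>0,\qquad \dot\theta_k=\beta m_k,\qquad \dot\theta_1+\dot\theta_2+\dot\theta_3=\dot\theta_0,\qquad \dot\theta_0\le\dot\psi\le5\dot\theta_0. \tag{17}$$

In particular $\psi$ stays above $1$.

Let $z$ and $\tilde m$ be the vectors $(\theta_1,\theta_2,\theta_3)$ and $(m_1,m_2,m_3)$ with their means removed. On the plane of mean-zero vectors put $\Phi(z)=2\max_kz_k$, which is positive for $z\ne0$. Then

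$$\dot z=\beta\tilde m,\qquad \dot{\tilde m}=-c_1\tilde m-c_1\nu\nabla\Phi(z). \tag{18}$$

**Step 2: Ties are isolated.** Near $t=0$ the largest coordinate is fixed. The ratio $\hat m/\sqrt{\hat v}$ is built from weighted means of the positive function $\nu$, so it is Lipschitz in the path under the supremum norm. Picard iteration gives a unique local solution.

Suppose that, at a positive time, the three pairs $(\theta_k,m_k)$ are distinct. Each difference $\theta_k-\theta_l$ is $C^1$ and has a nonzero value or a nonzero derivative. Ties are then isolated, the next largest coordinate is determined, and the solution continues uniquely.

Let $[0,T)$ be the maximal interval on which the solution exists with distinct pairs, and suppose $T<\infty$. By (4), the state extends continuously to $T$. The function $\rho=c_1\nu/\beta$ is positive and Lipschitz on $[T/2,T]$. By (18), the energy $E=\frac12\|\tilde m\|_2^2+\rho\Phi(z)$ satisfies

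$$\dot E=-c_1\|\tilde m\|_2^2+\dot\rho\,\Phi(z)\ge-CE .$$

Thus $E(T)>0$, and the three pairs do not all coincide at $T$.

Suppose that pairs 1 and 2 coincide at $T$. Pair 3 differs from them, so just before $T$ the coordinate $\theta_3$ is either strictly above both others or strictly below both.

- If it is above, then $\frac d{dt}(m_1-m_2)=-c_1(m_1-m_2)$. Pairs 1 and 2 then coincide before $T$, a contradiction.
- If it is below, the derivative has the extra term $-2c_1\nu\operatorname{sgn}(\theta_1-\theta_2)$. The energy $\frac12(m_1-m_2)^2+2\rho|\theta_1-\theta_2|$ obeys the same lower bound as $E$. It cannot vanish at $T$, again a contradiction.

By symmetry all pairs are distinct at $T$, contradicting maximality. Hence $T=\infty$.

**Step 3: Directional convergence.** If $\theta_0$ were bounded, $\nu$ would have a positive limit by (17). Then $u:=\mu/\sqrt V\to1$, and $\int\eta=\infty$ would make $\theta_0$ unbounded. So $\theta_0\to\infty$, $\psi\asymp\theta_0$ and $\mathcal L\to0$.

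Put $W=e^{c_1t}\mu$, which is increasing. Since $\frac d{dt}\log\sqrt V\ge-r$,

$$\tfrac d{dt}(Wu)\le2u\dot W-aWu .$$

As $u$ is bounded, $\int_1^tWu\le CW(t)$.

Now let $Y=e^{c_1t}\langle z,\tilde m\rangle$. By (18), $\langle z,\nabla\Phi\rangle=\Phi\ge0$ and $\|\tilde m\|_2^2\le3\mu^2$, we have $\dot Y\le3\eta Wu$. Therefore $Y/W\le Ct^{\alpha_+}$, where $\alpha_+=\max(\alpha,0)$. Since $\frac d{dt}\frac12\|z\|_2^2=(Y/W)\dot\theta_0$, for large $t$,

$$\|z\|_2^2\le Ct^{\alpha_+}\theta_0 .$$

If $\alpha\le0$, this gives $z=o(\theta_0)$. If $\alpha>0$, then $\kappa\to\infty$, and (6) holds with $z_0=(1,0,0,0)$. Lemma A.1 gives $\theta_0\ge ct^{1/L}$, and $\alpha<1/L$ again gives $z=o(\theta_0)$.

By (17), $\theta/\theta_0\to(1,\frac13,\frac13,\frac13)$. This direction has positive margin, so (T) holds.

**Step 4: Failure of the KKT condition.** The last three coordinates of $\bar\theta$ have magnitude less than $1$. A KKT subgradient would have to vanish on them. But for every element of $G(\bar\theta)$, these three coordinates have a positive sum. ∎

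## Appendix C. Proof of Theorem 5.2

Here $\xi=F$ and $\langle H,\xi\rangle=|F|_\pi^2\ge\|H\|_1^2$. Equation (2) becomes

$$\dot P=(r+O(1/t))P-\big(1+rP/\kappa^2\big)|F|_\pi^2. \tag{19}$$

**Case $0<\zeta\le1/2$.** Lemma A.2 gives (9) and (10). By (9), $\|H\|_1\asymp P$, so (19) shows that $P$ and $H$ are bounded. The derivation of (14) then applies. It shows that $[|F|_\pi^2]_T$ is bounded and that $[F_j^2]_T\le[|F|_\pi^2]_T+o(1)$.

Let $\min_{z\in G}\langle z,w\rangle>r$. Averaging (19) gives

$$[|F|_\pi^2]_T\le[rP]_T+o(1)\le[\langle H,w\rangle]_T+o(1)\le\tfrac12[|F|_\pi^2]_T+\tfrac12\|w\|_\infty^2+o(1).$$

Together with (10), this proves (16). The rest of Section A.4 applies unchanged.

**Case $\zeta=0$.** Now $\kappa\to\eta_0$. Since $\dot\theta=t^{-b}F$, Cauchy–Schwarz and integration by parts give, for any $R\ge0$,

$$\int_{t_0}^tF_j^2\le(R^2+o(1))t\quad\Longrightarrow\quad|\theta_j(t)|\le(LR+o(1))t^{1/L}. \tag{20}$$

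Let $\lambda=\liminf U/t$. It is positive by Lemma A.1. It is finite by (1), (5) and (20), because $v$ is bounded.

Suppose that $\bar\theta$ is not a KKT direction, so that $\min_{z\in G(\bar\theta)}\|z\|_1>L\gamma$. By (5), there is a constant

$$B>L\gamma^{1/L}\lambda^b$$

such that $\|H\|_1\ge BP$ for all large $t$. Then (19) gives $\limsup P\le P_*$, where $P_*>0$ solves $B^2P_*(1+rP_*/\eta_0^2)=r$. Put $\lambda_*=r/(1+rP_*/\eta_0^2)$. These definitions imply

$$\eta_0^2(1-\lambda_*/r)=\lambda_*^2/B^2 .$$

Consider $Z=S+r\mathcal L/\eta=S(1+rP/\kappa^2)$. The terms $\sum_jg_j^2/\sqrt{v_j}$ cancel in its derivative, leaving $\dot Z=-rS+O(1/t)Z$. Hence

$$\log Z\le-\lambda_*t+o(t).$$

Since $\mathcal L\le\eta Z/r$, we get $\lambda\ge\lambda_*$. Since $\sqrt{v_j}\le Z$, equation (1) gives the hypothesis of (20) with $R=\lambda_*/B\le\lambda/B$. By (5),

$$\limsup\frac Ut\le\gamma\Big(\frac{L\lambda}B\Big)^L<\lambda=\liminf\frac Ut ,$$

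a contradiction. ∎
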